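# The Storage Capacity of Coded Prefetching in Vehicular Cloud Systems With Randomly Mixed Routes

Claude

*Autonomous unpublished manuscript*

**Abstract**—Route-based prefetching places data at roadside access points (APs) before the requesting vehicles arrive. When chunks are stored or coded separately, a chunk wanted on many disjoint routes must be stored once per route. We ask how much storage is needed when chunks may be coded together. We assume known routes and requests, arbitrarily long chunks, a large library, and no limit on the data read during a contact. We construct a linear code for arbitrary routes and derive two capacity results, with converses that hold for all codes. First, when the traffic law is invariant under permutations of the APs, the storage cost of any family of contact sets is the reciprocal of its percolation threshold, within a factor logarithmic in the route length. Second, we find the exact capacity region of any fixed network of zones with unreliable links and equally popular chunks. This result holds in the limit of long routes that visit a small, uniformly random part of each zone they cross.

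**Index Terms**—Capacity region, coded prefetching, expectation threshold, roadside access point (AP), vehicular cloud system (VCS).

## I. Introduction

A vehicular cloud system (VCS) delivers data to moving vehicles through roadside APs. Each AP holds a small part of the library, and its wireless link often fails. Kim, Lim, and Krishnamachari [1] used advance knowledge of routes and requests to decide which chunks to copy to which APs. Behind their optimization lies a more basic question: how much roadside storage does a given traffic need?

Copying is not always optimal. For illustration, put eight APs at the corners of the cube $\{0,1\}^3$, each with room for one chunk and a perfect link. One vehicle drives along each edge, and those moving in direction $j$ request chunk $X_j$. Copying serves at most eight of the twelve vehicles. If corner $v$ stores $v_1X_1+v_2X_2+v_3X_3$, as in the Hadamard code, all twelve are served. However, this example depends on the algebraic regularity of its routes.

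In this paper, we show that such regularity is unnecessary when chunks are long. We obtain three results.

1. **A code for arbitrary routes (Theorem 1).** Every set of APs can jointly supply a quota of requested data, governed by the *product* of their storage sizes. All sets can use their quotas at the same time.
2. **A threshold law (Theorem 2).** Let $p_c$ be the density at which a random set of APs contains one of a chunk's required contact sets with probability $1/2$. For permutation-invariant traffic and a large library, the chunk costs $1/p_c$ copies, within a factor logarithmic in the route length.
3. **An exact capacity region (Theorem 3).** For any fixed network of zones with unreliable links, the cut-set bound is achievable. Here the library is large, chunks are equally popular, and routes are long and uniformly random within much larger zones.

For example, consider one zone with link success rate $\theta$, in which about $e^{\gamma L}$ vehicles request each chunk and each passes $L$ APs. As $L\to\infty$, the optimal number of copies of the library is $1/p$, where

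$$D(\theta\Vert p)=\gamma,\qquad p\le\theta, \tag{1}$$

and $D$ is the binary relative entropy in nats.

Section II reviews earlier work, and Section III defines the model. Section IV presents the code and the capacity results. Section V evaluates the formulas, and Section VI concludes. The longer derivations are in the appendices.

## II. Related Work

Earlier work falls into two groups: content placement and locally decodable codes.

In [1], chunks are placed without coding. Femtocaching [2] and the vehicular storage scheme in [3] apply an erasure code to each file separately. If all chunks are wanted on the same routes, the multicast theorem [4] shows that the cut-set bound is tight. If each chunk must be recoverable from every set of APs of a given size, the problem is symmetrical multilevel diversity coding, where separate coding is optimal [5]. In [6], coding across files is used to reduce latency.

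A locally decodable code gives each message symbol many small recovery sets. Katz and Trevisan [7] bounded its rate by sampling coordinates at random. The codes in [8] have constant rate, short symbols, and recovery sets of subpolynomial size. For long symbols, [9] finds the best ratio of message symbol size to code symbol size, and [10] maximizes the number of disjoint recovery sets. Our problem differs in three respects.

- The traffic prescribes the recovery sets.
- These sets may overlap, have different sizes, and lose members through link failures.
- We minimize storage on a given set of APs, and in Theorem 3 we seek the exact constant.

Our converses combine the sampling argument of [7] with the entropy chain used in multilevel diversity coding [5]. Counting monomials of large degree is familiar from interference alignment [11] and the method of multiplicities [12]. Very long messages also handle arbitrary predicates in [13]. Theorem 2 uses Talagrand's fractional expectation threshold [14] and the theorem of Frankston, Kahn, Narayanan, and Park [15]. The weights in Appendix B are those of the tail bound in [16].

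## III. System Model

There are $w$ APs and $u$ chunks $X_1,\dots,X_u$, which are independent uniform strings of $F$ bits. We make the following assumptions.

- As in [1], the data center knows the routes and requests, but not which links will succeed.
- AP $a$ stores an arbitrary function $Y_a$ of the library, of at most $b_aF$ bits. The designer chooses $F$.
- A vehicle's *contact set* consists of the APs on its route whose links succeed. It may read everything stored at these APs.

A set $A$ of APs *recovers* chunk $j$ if $X_j$ is a function of $Y_A=(Y_a)_{a\in A}$. A vehicle is served if its contact set recovers its chunk. Counting bits gives the *cut-set bound*: $A$ recovers at most $\sum_{a\in A}b_a$ chunks.

We write $A_p$ for a random set that contains each AP independently with probability $p$.

## IV. Proposed Coded Prefetching Scheme

### A. A Code for Arbitrary Routes

We describe the desired service by weights $g_j(T)\ge0$ on the nonempty sets $T$ of APs. The weight is the fraction of chunk $j$ that the APs in $T$ should supply jointly. Separate erasure coding uses only sets of size one.

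**Theorem 1:** Let $\epsilon>0$ and $\beta_1,\dots,\beta_w>0$. Suppose that every set $T$ of $k\ge1$ APs satisfies

$$\frac1u\sum_{j=1}^u g_j(T)\le \frac{\epsilon^2\,k!}{k(k+1)}\prod_{a\in T}\beta_a. \tag{2}$$

Then, for some chunk length, there is a linear code with $b_a\le(1+\epsilon)^2\beta_a u$ in which $A$ recovers chunk $j$ whenever

$$\sum_{T\subseteq A}g_j(T)\ge1. \tag{3}$$

*Proof:* The library will be a linear functional on a space of polynomials. Each AP stores its restriction to the images of a few operators, and vehicles decode using the product rule.

Since $1-e^{-1/\epsilon}>1/(1+\epsilon)$, we can fix $\lambda<1/\epsilon$ such that

$$1-e^{-\lambda}>\frac1{1+\epsilon}. \tag{4}$$

Let $Q$ be a large integer, and put $M=\lceil\lambda Q^w/u\rceil$.

*1) Words:* Give AP $a$ its own set of $\lceil\beta_aQ\rceil$ *letters*. For each $k=1,\dots,w$, also give it

$$\left\lceil\frac{\epsilon\beta_aQ^{w-k+1}}{k(k+1)}\right\rceil$$

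*seeds* of degree $w-k+1$.

A *word* is a seed followed by zero or more letters. Its degree is the degree of the seed plus the number of letters. We allow only words of degree at most $w$ and call those of degree $w$ *full*. The *support* of a word is the set of APs that own its symbols.

Let $|T|=k$. Order the APs of $T$, take a seed of degree $w-k+1$ from the first, and take one letter from each of the others. This produces at least

$$W_T=\frac{\epsilon\,k!}{k(k+1)}\,Q^w\prod_{a\in T}\beta_a$$

full words with support $T$. By (2),

$$\sum_j\lceil Mg_j(T)\rceil\le\lambda\epsilon W_T+O(1)\le W_T$$

for large $Q$. We can therefore allot $\lceil Mg_j(T)\rceil$ full words with support $T$ to chunk $j$, for all $j$ and $T$, without using a word twice.

*2) Polynomials:* Take a finite field of characteristic two large enough to give each full word $\omega$ a distinct element $\alpha_\omega$. For a large integer $N$, let $R$ be the graded polynomial ring over this field with the following variables:

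- $\xi_{j,1},\dots,\xi_{j,M}$, of degree $w$, for each chunk $j$;
- $y_\omega$, of the same degree as $\omega$, for each word that is not full;
- $(Q-1)N+1$ auxiliary variables of degree one.

Write $R_N$ for the homogeneous part of degree $N$. For a full word allotted to chunk $j$, define

$$y_\omega=\sum_{r=1}^M\alpha_\omega^{\,r-1}\xi_{j,r}. \tag{5}$$

For all other full words, put $y_\omega=0$. For each letter $s$, define the derivation

$$\partial_s=\sum_{\omega\text{ not full}}y_{\omega s}\frac{\partial}{\partial y_\omega}.$$

It raises degrees by one, and $\partial_sy_\omega=y_{\omega s}$ whenever $\omega$ is not full. Associate with AP $a$ the graded subspace

$$V_a=\sum_{\text{seeds }\sigma\text{ of }a}y_\sigma R+\sum_{\text{letters }s\text{ of }a}\partial_sR.$$

*3) Decoding:* We claim that every word $\omega$ supported in $A$ satisfies

$$y_\omega R\subseteq\sum_{a\in A}V_a. \tag{6}$$

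For a seed, this is immediate. For a longer word $\omega s$ and any $P\in R$, the product rule gives

$$y_{\omega s}P=\partial_s(y_\omega P)-y_\omega\,\partial_sP.$$

The first term lies in the subspace of the owner of $s$, and the second lies in $y_\omega R$. Induction on the length proves (6).

If (3) holds, at least $M$ words allotted to $j$ are supported in $A$. Any $M$ of the forms (5) have an invertible Vandermonde coefficient matrix. Hence $\xi_{j,r}R\subseteq\sum_{a\in A}V_a$ for every $r$.

*4) Encoding:* Choose disjoint sets $\mathcal M_1,\dots,\mathcal M_u$ of monomials of degree $N$, all of the same size $F_0$. Each monomial in $\mathcal M_j$ must be divisible by some $\xi_{j,r}$.

View a chunk as $F_0$ field symbols. Define a linear functional $\varphi$ on $R_N$ whose values on $\mathcal M_j$ are the symbols of $X_j$, and whose value on every other monomial is zero. AP $a$ stores the values of $\varphi$ on a basis of $V_a\cap R_N$.

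Because the $V_a$ are graded, step 3 shows that $\mathcal M_j\subseteq\sum_{a\in A}(V_a\cap R_N)$ whenever (3) holds. Thus $A$ recovers $X_j$.

Appendix A shows that the sets $\mathcal M_j$ can be chosen so that

$$\limsup_{N\to\infty}\frac{\dim(V_a\cap R_N)}{F_0}\le u\,\frac{(1+\epsilon)\beta_a+(w+1)/Q}{1-e^{-\lambda}}. \tag{7}$$

By (4), the right side is less than $(1+\epsilon)^2\beta_au$ for large $Q$. Choosing $Q$ and then $N$ completes the proof. ∎

### B. The Threshold Law

A *demand* $\mathcal F$ is the family of contact sets from which a chunk must be recoverable. It is nonempty, is closed under supersets, and excludes the empty set. For example, it may contain every set that includes half of some requesting route.

The *threshold* $p_c(\mathcal F)$ is the value of $p$ with $\Pr[A_p\in\mathcal F]=1/2$.

A *cover* of $\mathcal F$ is a function $g\ge0$ with $\sum_{T\subseteq A}g(T)\ge1$ for all $A\in\mathcal F$. The *fractional expectation threshold* $q_f(\mathcal F)$ is the largest $q$ for which some cover satisfies

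$$\sum_Tg(T)q^{|T|}\le\tfrac12. \tag{8}$$

We may assume $g(\emptyset)=0$, since deleting this weight and dividing by $1-g(\emptyset)$ preserves both conditions.

The theorem of [15] states that there is an absolute constant $K$ such that

$$p_c(\mathcal F)\le K\,q_f(\mathcal F)\ln\ell \tag{9}$$

whenever $\ell\ge2$ bounds the size of every minimal member of $\mathcal F$. In a VCS, any upper bound $\ell\ge2$ on the number of APs on a route will do.

We first prove a converse that requires no assumption on the traffic.

**Proposition 1:** For every code and all $p_1,\dots,p_u\in(0,1]$,

$$\sum_ab_a\ge\sum_j\frac{\Pr[A_{p_j}\text{ recovers }j]}{p_j}.$$

*Proof:* Order the chunks so that $p_1\le\dots\le p_u$, and measure entropy in units of $F$ bits. Let

$$h_j(p)=\mathbb E\,H(Y_{A_p}\mid X_1,\dots,X_j),$$

where the expectation is over $A_p$. The chain rule gives

$$\frac{h_j(p)}p=\sum_a\mathbb E\,H\big(Y_a\mid Y_{A_p\cap\{1,\dots,a-1\}},X_1,\dots,X_j\big).$$

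This ratio is nonincreasing in $p$ and at most $\sum_ab_a$. Since the chunks are independent,

$$h_{j-1}(p)-h_j(p)=\mathbb E\,I(X_j;Y_{A_p}\mid X_1,\dots,X_{j-1})\ge\Pr[A_p\text{ recovers }j].$$

With $p_{u+1}=1$, it follows that

$$\frac{h_{j-1}(p_j)}{p_j}\ge\frac{\Pr[A_{p_j}\text{ recovers }j]}{p_j}+\frac{h_j(p_{j+1})}{p_{j+1}}.$$

Summing over $j$ proves the proposition. ∎

Now let the chunks draw their demands independently from a common law. Let $c^*$ be the infimum of the numbers $c$ for which, with probability tending to one as $u\to\infty$, some code with $b_a\le cu/w$ meets every demand. Thus $c^*$ is the optimal total storage, measured in copies of the library.

**Theorem 2:** Fix $w$ and a law of demands that is invariant under permutations of the APs. Suppose that minimal contact sets have at most $\ell$ members, where $\ell\ge2$. Then

$$\frac12\,\mathbb E\frac1{p_c(\mathcal F)}\le c^*\le44\,\mathbb E\frac1{q_f(\mathcal F)}\le44K\ln\ell\;\mathbb E\frac1{p_c(\mathcal F)}.$$

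*Proof:* The first inequality follows from Proposition 1, with $p_j=p_c(\mathcal F_j)$, and the law of large numbers. The last follows from (9).

For the middle inequality, group the chunks by the power of two $q$ satisfying $q\le q_f<2q$. We code each group separately.

For each demand in a group, choose a cover $g_{\mathcal F}$ satisfying (8). Replace $g_{\mathcal F}(T)$ by the average of $g_{\pi\mathcal F}(\pi T)$ over all permutations $\pi$. This is still a cover satisfying (8). Its mean within the group now depends only on $k=|T|$, so

$$\mathbb E\,g_{\mathcal F}(T)\le\frac{q^{-k}}{2\binom wk}.$$

Take $\epsilon=1$ and $\beta_a=2e/(qw)$. We have $k!\binom wk/w^k\ge k!/k^k\ge e^{1-k}$ and $k(k+1)\le2^{k+1}$. The right side of (2) is therefore at least $e$ times the last bound.

There are finitely many demands and sets $T$, so (2) holds in every group with probability tending to one. Theorem 1 then uses total storage at most $8e/q\le16e/q_f<44/q_f$ per chunk. ∎

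### C. The Exact Capacity Region of a Network of Zones

We next allow geography and unequal link quality. Fix a finite set of zones $z$, with link success rates $\theta_z\in(0,1]$. Fix also a finite set of vehicle classes $i$. The zone-level route of class $i$ is a nonzero vector of integers $d_{iz}\ge0$. At scale $L$, the system is as follows.

- Zone $z$ has $w_z$ APs, where $w_z/L\to\infty$.
- Every chunk is requested by $\mu_i\ge1$ vehicles of class $i$, where $(\ln\mu_i)/L\to\gamma_i\in[0,\infty)$.
- Each such vehicle passes $d_{iz}L$ uniformly chosen APs in zone $z$. All choices are independent.
- Each link in zone $z$ succeeds independently with probability $\theta_z$.

A *rule*, possibly randomized, chooses a code after seeing the routes and requests. The success probability of a class is its expected number of served vehicles divided by its expected number of vehicles. This is the objective of [1], normalized for each class.

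A vector $c\ge0$ is *achievable* if the following holds for every $\delta>0$, all large $L$, and all sufficiently large $u$, depending on $L$. Some rule stores at most $(c_z+\delta)u/w_z$ chunks' worth of data at each AP of zone $z$ and gives every class success probability at least $1-\delta$.

With the convention $0\cdot\infty=0$, define

$$\mathcal X_i=\Big\{x:\ 0\le x_z\le1,\quad\sum_zd_{iz}D(\theta_z\Vert x_z)\le\gamma_i\Big\}.$$

**Theorem 3:** In this model, $c$ is achievable if and only if

$$\sum_zc_zx_z\ge1\qquad\text{for every }i\text{ and every }x\in\mathcal X_i. \tag{10}$$

Linear codes suffice.

Condition (10) is a cut-set bound. A random set containing slightly more than a fraction $x_z$ of each zone includes, for almost every chunk, a typical contact set of one of its vehicles. That set must therefore hold almost the whole library.

**Proposition 2:** Fix $x\in\mathcal X_i$ and $\eta>0$. Let $A$ consist of $\lceil\min(1,x_z+\eta)w_z\rceil$ uniformly chosen APs from each zone, independently of the routes and the code. If class $i$ has success probability at least $1-\delta$, then $A$ recovers a uniformly chosen chunk with probability at least $1-4\delta-o(1)$. The error term tends to zero as $L\to\infty$, uniformly in $u$ and the rule.

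The proof is in Appendix C.

*Proof of Theorem 3:* If $c$ is achievable, Proposition 2 and the cut-set bound give

$$1-4\delta\le\sum_z(c_z+\delta)(x_z+\eta)+o(1).$$

Letting $L\to\infty$ and then $\delta,\eta\to0$ proves (10). Appendix B derives the other direction from Theorem 1. ∎

Two consequences allow chunks to differ in popularity.

**Corollary 1:** Consider one zone with link rate $\theta$ and routes of $L$ APs. Divide the library into finitely many levels, with fractions $f_t>0$. Let the chunks of level $t$ be requested only by class $t$, with exponent $\gamma_t$. The least achievable storage is

$$\sum_t\frac{f_t}{p_t},\qquad\text{where }D(\theta\Vert p_t)=\gamma_t\text{ and }p_t\le\theta.$$

*Proof:* For achievability, apply Theorem 3 to each level separately.

For the converse, use the sampling rate $\min(1,p_t+2\eta)$ for level $t$ in Proposition 1. With probability tending to one, such a sample is at least as large as the set in Proposition 2. It therefore recovers a random chunk of that level with probability at least $1-4\delta-o(1)$. Average over the routes and take the same limits as above. ∎

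**Corollary 2:** Let every $\gamma_i=0$. Suppose that each chunk is requested only by a random set of classes, drawn independently from any fixed law that gives each class positive probability. Form a *reduced system* by replacing each zone with one AP whose link never fails. Then $c$ is achievable if and only if $(\theta_zc_z)_z$ is achievable in the reduced system.

Achievability in the reduced system is defined as above, without the scale $L$.

*Proof:* Suppose that $c$ is achievable. Simulate the routes, build the code, and keep each AP of zone $z$ independently with probability $\theta_z$. Merge the kept APs of each zone. With probability tending to one, the merged AP stores at most $(\theta_z+\delta)(c_z+\delta)u$; otherwise store nothing. The kept APs on a route have the law of its contact set. Thus each class of the reduced system succeeds with probability at least $1-\delta-o(1)$.

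Conversely, fix $\delta$ and a rule for the reduced system with $u_0$ chunks. Apply it to consecutive batches of $u_0$ chunks, discarding the incomplete batch. Treat the content of zone $z$ for one batch as a new chunk, of size $(\theta_zc_z+\delta)u_0$. At most $u_0\mu_i=e^{o(L)}$ vehicles of class $i$ need it. Add fictitious vehicles to reach this number.

Theorem 3, applied to that zone alone, stores the new chunks with overhead $1/\theta_z+\delta$. Recovery is exact for every stored value, so the new chunks need not be uniform. Only finitely many codes are needed, and parallel repetition matches their chunk lengths. Each class fails with probability $O(\delta)$, and zone $z$ stores $(c_z+O(\delta))u$. ∎

## V. Performance Evaluation

This section evaluates the formulas. No simulation is involved.

### A. Short Routes

Suppose that each chunk is requested on $\mu$ disjoint routes of $d$ APs, placed uniformly at random, and that links are perfect. Then

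$$(2\mu)^{-1/d}\le q_f,\qquad p_c\le\mu^{-1/d}.$$

The first bound follows by giving each route weight one. The second follows from $1-(1-1/\mu)^\mu>1/2$. Theorem 2 gives

$$\tfrac12\mu^{1/d}\le c^*\le44(2\mu)^{1/d}.$$

The lower bound in this special case is that of [7]. Separate coding needs $\mu$ copies, because each route must hold a whole chunk's worth of data about that chunk.

### B. Long Routes With Unreliable Links

Equation (1) gives storage $e^\gamma$ for $\theta=1$, and $2/(1-\sqrt{1-e^{-2\gamma}})$ for $\theta=1/2$. Table I lists some values.

**TABLE I. Limiting optimal storage, in copies of the library**

| Link rate | $\gamma=0$ | $\gamma=0.1$ | $\gamma=0.5$ | $\gamma=1$ |
|---|---|---|---|---|
| $\theta=1$ | 1.00 | 1.11 | 1.65 | 2.72 |
| $\theta=1/2$ | 2.00 | 3.48 | 9.76 | 28.52 |

If the zone is large enough that a chunk's routes are disjoint, separate coding needs at least $(1-o(1))\mu$ copies. This grows exponentially in $L$ when $\gamma>0$, while the optimum stays bounded.

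When all $\gamma_i=0$, condition (10) becomes $\sum_{z:\,d_{iz}>0}\theta_zc_z\ge1$. The same condition would apply if every vehicle passed every AP in its zones.

## VI. Conclusion

We have constructed a linear prefetching code for arbitrary routes and compared it with bounds valid for all codes. For permutation-invariant traffic, the optimal storage is determined by percolation thresholds within a logarithmic factor. For long routes mixed within zones and equally popular chunks, the code attains the exact capacity region despite link failures.

Three limitations remain. We do not know whether the logarithm in Theorem 2 is necessary. Theorem 1 applies to every fixed route system, but we prove it optimal or nearly optimal only under the stated mixing assumptions. Finally, the construction uses extremely long chunks and does not limit airtime, so the results describe fundamental limits rather than a deployable scheme.

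## Appendix A: Storage of the Proposed Code

Here we prove (7). Fix $Q\ge2$. The number of monomials of degree $N-r$ in the auxiliary variables is

$$C_N(r)=\binom{QN-r}{(Q-1)N}$$

for $0\le r\le N$, and zero for $r>N$. For $r\le N$,

$$\frac{C_N(r)}{C_N(0)}=\prod_{i=0}^{r-1}\frac{N-i}{QN-i}\le Q^{-r},$$

and this ratio tends to $Q^{-r}$ for fixed $r$.

The other variables form a finite set that does not depend on $N$. The sum of $Q^{-\deg P}$ over their monomials $P$ is

$$Z=\prod_v(1-Q^{-\deg v})^{-1}<\infty,$$

where $v$ ranges over those variables. By dominated convergence, $\dim R_{N-r}/C_N(0)\to Q^{-r}Z$. Consequently,

$$\dim R_{N-r}/\dim R_N\to Q^{-r}.$$

A letter contributes at most $\dim R_{N-1}$ dimensions to $V_a\cap R_N$. A seed of degree $r$ contributes at most $\dim R_{N-r}$. Since $\sum_k1/(k(k+1))\le1$,

$$\limsup_{N\to\infty}\frac{\dim(V_a\cap R_N)}{\dim R_N}\le(1+\epsilon)\beta_a+\frac{w+1}Q. \tag{11}$$

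The same computation shows that the fraction of degree-$N$ monomials containing no $\xi$ variable tends to

$$(1-Q^{-w})^{uM}\le e^{-\lambda}.$$

Let $G_N$ be the number of remaining monomials. Share each of them equally among the chunks whose variables occur in it. By symmetry, every chunk receives total weight $G_N/u$. Hence the variables of any $t$ chunks occur in at least $tG_N/u$ monomials.

Hall's theorem now gives disjoint sets $\mathcal M_j$ of size

$$F_0=\lfloor G_N/u\rfloor\ge\big(1-e^{-\lambda}-o(1)\big)\frac{\dim R_N}u.$$

Together with (11), this proves (7).

## Appendix B: Achievability of the Capacity Region

Assume (10), fix $\delta>0$, and put $c'_z=c_z+\delta/2$. Then $c'\cdot x>1$ on every $\mathcal X_i$.

This strict inequality persists when the parameters are replaced by sufficiently close values $0<\theta'_z<\theta_z$ and $\gamma'_i>\gamma_i$. Otherwise, compactness and lower semicontinuity of $D$ would give a point of some $\mathcal X_i$ with $c'\cdot x\le1$.

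*1) Choosing the set sizes:* Fix a class, drop its index, and consider only zones with $d_z>0$. Let $x$ minimize $c'\cdot x$ subject to

$$\sum_zd_zD(\theta'_z\Vert x_z)\le\gamma'.$$

The feasible set is a compact convex subset of the open unit cube, and $\theta'$ is strictly feasible. The constraint is therefore tight at $x$, and some multiplier $\nu>0$ satisfies

$$c'_zx_z=\nu\kappa_z,\qquad\kappa_z=d_z\frac{\theta'_z-x_z}{1-x_z}. \tag{12}$$

In particular, $0<\kappa_z<\theta'_zd_z$. Put

$$n_z=d_zL,\qquad h_z=\lfloor\theta'_zn_z\rfloor,\qquad k_z=\lfloor\kappa_zL\rfloor,\qquad k=\sum_zk_z.$$

*2) Choosing the weights:* Consider a vehicle of this class that requests chunk $j$. For every subset $T$ of its route with $k_z$ APs in each zone, add $1/\prod_z\binom{h_z}{k_z}$ to $g_j(T)$.

If the vehicle contacts at least $h_z$ APs in each zone, its contact set satisfies (3). This has probability tending to one, because $\theta'_z<\theta_z$.

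*3) Checking the load:* Set $\beta_a=c'_z/w_z$ for APs in zone $z$. For a fixed set $T$ with counts $k_z$, this class contributes

$$\mu\prod_z\frac{\binom{n_z}{k_z}}{\binom{h_z}{k_z}\binom{w_z}{k_z}}$$

to $\mathbb E\,g_j(T)$. Since $w_z/L\to\infty$, we have $k_z!\binom{w_z}{k_z}=w_z^{k_z}e^{o(L)}$. Dividing the contribution by $k!\prod_{a\in T}\beta_a$ therefore gives

$$\mu\,e^{o(L)}\cdot\frac{\prod_z\Big[\binom{n_z}{k_z}x_z^{k_z}\big/\binom{h_z}{k_z}\Big]}{\dfrac{k!}{\prod_zk_z!}\prod_z(c'_zx_z)^{k_z}}. \tag{13}$$

Each factor in the numerator equals

$$\frac{\Pr[\mathrm{Bin}(n_z,x_z)=h_z]}{\Pr[\mathrm{Bin}(n_z-k_z,x_z)=h_z-k_z]}.$$

By (12), $(h_z-k_z)/(n_z-k_z)\to x_z$. Stirling's formula shows that this factor is $\exp(-n_zD(\theta'_z\Vert x_z)+o(L))$. The numerator of (13) is thus $e^{-\gamma'L+o(L)}$.

Equation (12) also gives $k_z/k\to c'_zx_z/(c'\cdot x)$. By Stirling's formula, the denominator of (13) is $(c'\cdot x)^ke^{o(L)}$.

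Since $c'\cdot x>1$, expression (13) is at most $e^{-(\gamma'-\gamma)L+o(L)}$.

Choose $\epsilon>0$ with $(1+\epsilon)^2c'_z\le c_z+\delta$ for every zone. There are finitely many classes, and every set of positive weight has $O(L)$ members. For large $L$, the total mean $\mathbb E\,g_j(T)$ is therefore at most half the right side of (2), for every $T$.

At fixed $L$, the weight functions $g_j$ are bounded, independent, and identically distributed. Hence (2) holds with probability tending to one as $u\to\infty$. Theorem 1 supplies the required code.

## Appendix C: Proof of Proposition 2

Drop the class index and consider only zones with $d_z>0$. We may assume $x_z\le\theta_z$, since lowering $x_z$ to $\theta_z$ preserves membership in $\mathcal X$ and shrinks $A$. Also $x_z>0$, since $D(\theta_z\Vert x_z)$ is finite.

For a small $\tau\in(0,\eta)$, put

$$\bar x_z=\min(1,x_z+\eta),\qquad\bar\theta_z=\min(1,\theta_z+\tau).$$

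Call a vehicle *heavy* if its route contains at least $\bar\theta_zd_zL$ APs of $A$ in every zone. By symmetry, the probability $\rho$ of this event is unchanged by conditioning on either the route or $A$.

*1) Heavy vehicles exist:* If $x=\theta$, then $\rho\to1$. Otherwise, Stirling's formula and $w_z/L\to\infty$ give

$$\rho\ge\exp\Big(-L\sum_{z:\,\bar x_z<\bar\theta_z}d_zD(\bar\theta_z\Vert\bar x_z)-o(L)\Big).$$

The function $D(\theta_z\Vert\cdot)$ is strictly decreasing on $(0,\theta_z]$. For small $\tau$, the sum is thus strictly less than $\sum_zd_zD(\theta_z\Vert x_z)\le\gamma$. Hence $\mu\rho\to\infty$.

The number of heavy vehicles requesting a given chunk has law $\mathrm{Bin}(\mu,\rho)$. By Chebyshev's inequality, it is less than $\mu\rho/2$ with probability at most $4(1-\rho)/(\mu\rho)$. This tends to zero in both cases.

*2) Few heavy vehicles fail:* Fix the routes and the code. Consider a vehicle with route $S$ and failure probability $f$ over its link outcomes.

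For large $L$, with probability at least $1/2$, it contacts at most $\bar\theta_zd_zL$ APs in every zone. Conditioned on this event, it fails with probability at most $2f$. Extend its contact set uniformly within $S$ to any prescribed zone counts of at least $\bar\theta_zd_zL$. The result is a uniform subset of $S$ with those counts, and it also fails with probability at most $2f$.

Given its zone counts, $S\cap A$ is uniform. Call the vehicle *bad* if it is heavy and $S\cap A$ does not recover its chunk. It is then bad with probability at most $2\rho f$.

Averaging over the routes, the code, and a uniformly chosen chunk, the expected number of bad vehicles for that chunk is at most $2\delta\mu\rho$. By Markov's inequality, this number reaches $\mu\rho/2$ with probability at most $4\delta$.

With probability at least $1-4\delta-o(1)$, some vehicle is therefore heavy and not bad. In that case $A$ recovers the chunk. ∎

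## References

[1] R. Kim, H. Lim, and B. Krishnamachari, "Prefetching-based data dissemination in vehicular cloud systems," *IEEE Trans. Veh. Technol.*, 2016.

[2] K. Shanmugam, N. Golrezaei, A. G. Dimakis, A. F. Molisch, and G. Caire, "FemtoCaching: Wireless video content delivery through distributed caching helpers," arXiv:1109.4179.

[3] M. Sathiamoorthy, A. G. Dimakis, B. Krishnamachari, and F. Bai, "Distributed storage codes reduce latency in vehicular networks," *IEEE Trans. Mobile Comput.*, 2014.

[4] R. Ahlswede, N. Cai, S.-Y. R. Li, and R. W. Yeung, "Network information flow," *IEEE Trans. Inf. Theory*, 2000.

[5] R. W. Yeung and Z. Zhang, "On symmetrical multilevel diversity coding," *IEEE Trans. Inf. Theory*, 1999.

[6] S. Acharya, P. V. Kumar, and V. R. Cadambe, "On existence of latency optimal uncoded storage schemes in geo-distributed data storage systems," arXiv:2405.06641.

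[7] J. Katz and L. Trevisan, "On the efficiency of local decoding procedures for error-correcting codes," in *Proc. STOC*, 2000.

[8] S. Kopparty, O. Meir, N. Ron-Zewi, and S. Saraf, "High-rate locally-correctable and locally-testable codes with sub-polynomial query complexity," in *Proc. STOC*, 2016.

[9] H. Sun and S. A. Jafar, "On the capacity of locally decodable codes," arXiv:1812.05566.

[10] S. R. Blackburn and T. Etzion, "PIR array codes with optimal virtual server rate," arXiv:1607.00235.

[11] V. R. Cadambe and S. A. Jafar, "Interference alignment and degrees of freedom of the K-user interference channel," *IEEE Trans. Inf. Theory*, 2008.

[12] S. Kopparty, V. F. Lev, S. Saraf, and M. Sudan, "Kakeya-type sets in finite vector spaces," arXiv:1003.3736.

[13] B. Applebaum and B. Arkis, "On the power of amortization in secret sharing: d-uniform secret sharing and CDS with constant information rate," in *Proc. TCC*, 2018.

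[14] M. Talagrand, "Are many small sets explicitly small?" in *Proc. STOC*, 2010.

[15] K. Frankston, J. Kahn, B. Narayanan, and J. Park, "Thresholds versus fractional expectation-thresholds," *Ann. Math.*, 2021.

[16] J. P. Schmidt, A. Siegel, and A. Srinivasan, "Chernoff–Hoeffding bounds for applications with limited independence," *SIAM J. Discrete Math.*, 1995.
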